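# TRIO: Predicting All Combinations of Soft Interventions in Cyclic Causal Models from Three-Way Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models are built to predict experiments that have not been run. In an acyclic system, single-node soft interventions determine all of their combinations through a product formula. Feedback breaks this formula. We show that in nonparametric cyclic systems with independent noise, experiments combining at most three of $m$ treatments determine the distributions of all $2^m$ combinations. The graph, mechanisms, noise laws and targets are unknown, and our polynomial-time algorithm, TRIO, recovers none of them. The result needs a no-cancellation condition, which holds generically on every graph and which every system satisfies under almost every random background of treatments. The order three is sharp: when the variables sufficiently outnumber the treatments, pairwise experiments fail on an open dense set of smooth additive systems. On that set at least $m^2-m+2$ experiments of any size are necessary, whereas $m^2-m+3$ randomized experiments suffice for every system.

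## 1. Introduction

A laboratory with $m$ treatments faces $2^m$ possible combinations. Genetic screens can test many pairs (Norman et al., 2019) and some triples (Kuzmin et al., 2018). The remaining combinations have to be predicted, usually in networks that contain feedback loops.

Existing approaches fall into three groups: (i) acyclic models, (ii) factor models, and (iii) fitted cyclic models. In an *acyclic model* without confounding, the likelihood ratio of a combination is the product of the ratios of its members (Pearl, 2009), so $m+1$ experiments suffice. *Factor models* assume that each factor of the density involves few treatments. Under feedback, however, the density contains a Jacobian determinant that couples all treatments in a strongly connected component. *Fitted cyclic models*, such as SCOUT (Turkoglu et al., 2026), can simulate any combination. SCOUT's guarantee concerns the targets and a Markov equivalence class. It does not say whether two models that fit the same experiments predict the same outcome for a new one.

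We answer this question, starting from SCOUT's formulation of soft interventions. There each node has a baseline mechanism and a treated mechanism, and a binary mask chooses between them. Every experiment therefore takes the rows of its Jacobian from the same two matrices. It follows that, at each point of the sample space, the $2^m$ likelihood ratios are the principal minors of one $m\times m$ matrix. We determine how large and how numerous the experiments must be to fix all of them.

### 1.1. Related Works

**Cyclic graphs.** Bongers et al. (2021) develop the foundations of cyclic structural models. Linear models can be identified from hard interventions (Hyttinen et al., 2012) or unknown shifts (Rothenhäusler et al., 2015). Nonlinear likelihood methods use the change-of-variables formula (Mooij et al., 2011; Mooij & Heskes, 2013; Sethuraman et al., 2023). For learning the graph from conditional independences, Mokhtarian et al. (2023) show that experiments may have to be almost as large as the largest strongly connected component. Our goal is prediction, and the required size turns out to be constant.

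**Unseen combinations.** Bravo-Hermsdorff et al. (2023) identify new regimes from a known factorization. When one factor involves all treatments, their criterion requires every combination. Zhang et al. (2023) extrapolate soft interventions in latent acyclic models. Xu et al. (2024) test the product formula to detect pairwise interactions. We know of no published guarantee for general mechanism changes under feedback.

**Principal minors.** Recovering a matrix from its principal minors is a classical problem (Loewy, 1986; Griffin & Tsatsomeros, 2006), and the parameter count $m^2-m+1$ is well known (see Lin & Sturmfels, 2009). For a fully generic matrix it is elementary that minors of order at most three determine the rest. Sparse graphs, however, force zero entries and rank-one blocks. The closest result is due to Aravind et al. (2026). For any matrix $A$ and a random diagonal $D$, they show that the principal minors of each irreducible block of $(A+D)^{-1}$ are determined by those of order at most four. We take the idea of a generic diagonal shift from their work. By a different argument, Proposition B.3 lowers four to three for these matrices.

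### 1.2. Contribution

- We prove that three-way experiments determine all combinations in every *regular* system, and we give a polynomial-time prediction algorithm (Theorem 3.4). Regularity is generic on every graph (Proposition 3.3).
- We show that the order three is sharp and that regularity cannot be dropped. We also determine the worst-case number of experiments to within one (Theorems 4.1 and 4.2).
- We bound the error on new combinations uniformly over all fitted cyclic models, whatever their capacity (Theorem 4.3).

### 1.3. Organization

Section 2 defines the model. Section 3 presents TRIO and the main theorem. Section 4 studies the size and number of experiments, and Section 5 concludes. Full proofs are in the appendix.

## 2. Problem Setup

### 2.1. Structural Equations for Cyclic Causal Graphs

The observed vector $X\in\mathbb R^d$ solves

$$X_i=F_i(X_{-i},\epsilon_i),\qquad i=1,\dots,d. \tag{1}$$

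The maps $F_i$ are jointly measurable. The noise variables are independent and take values in arbitrary measurable spaces. The graph is unrestricted apart from having no self-loops. We write

$$G_i(x)=\Pr\big(F_i(x_{-i},\epsilon_i)\le x_i\big).$$

### 2.2. Modeling Interventions

There are $m$ *treatments*. Each replaces $(F_i,\epsilon_i)$ at one node by another pair $(\tilde F_i,\tilde\epsilon_i)$, with the noises still independent across nodes. Distinct treatments have distinct targets. The analyst knows which treatments were applied, but not which nodes they affect.

For notation only, we number the nodes so that treatment $i$ targets node $i$. Two systems under comparison may have different targets. Define $\tilde G_i$ as above, and for $i>m$ let all treated quantities equal the baseline ones. For $S\subseteq[m]$, the vectors $F^S$ and $G^S$ use treated components on $S$ and baseline components elsewhere.

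**Assumption 2.1 (Smoothness).** Each baseline or treated mechanism is $C^1$ in $x$, and the supremum of its gradient norm over any compact set has finite expectation. The functions $G_i$ and $\tilde G_i$ are locally Lipschitz.

**Assumption 2.2 (Interventional solvability).** For every $S$ and almost every noise value, $x\mapsto x-F^S(x,\epsilon)$ is a bijection of $\mathbb R^d$ with positive Jacobian determinant.

A *system* is a model that satisfies both assumptions. We write $P_S$ for the law of its solution under $S$.

A system is *contractive* if all maps $F^S(\cdot,\epsilon)$ share a Lipschitz constant below one, which implies Assumption 2.2. We call it *additive* if, in addition, $F_i=f_i(x_{-i})+\epsilon_i$ and $\tilde F_i=\tilde f_i(x_{-i})+\tilde\epsilon_i$, with continuous positive noise densities. An additive system is *smooth* if its mechanisms and noise densities are $C^\infty$.

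An *experiment* is a vector $\pi\in[0,1]^m$. Each unit receives treatment $i$ independently with probability $\pi_i$, and we observe only

$$P_\pi=\sum_{S\subseteq[m]}\ \prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i)\ P_S. \tag{2}$$

The vertices of the cube are the ordinary combinations. *Our goal is to determine every $P_S$ from the laws of a few experiments.*

## 3. TRIO: Prediction from Three-Way Experiments

### 3.1. Likelihood Ratios as Principal Minors

For a square matrix $N$, let $N_S$ be its principal submatrix on $S$.

**Proposition 3.1.** *In every system, $P_S$ has density $p_S=\det DG^S$. For almost every $x$ with $p_\emptyset(x)>0$, let $N(x)$ be the top-left $m\times m$ block of $(D\tilde G-DG)(DG)^{-1}$. Then*

$$r_S(x):=\frac{p_S(x)}{p_\emptyset(x)}=\det\big(I+N(x)_S\big). \tag{3}$$

The density formula is a Kac–Rice-type average of the usual change of variables, and we claim no novelty for it. By Möbius inversion,

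$$\det N_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}r_T. \tag{4}$$

In particular, $r_{ij}-r_ir_j=-N_{ij}N_{ji}$.

If all regimes share a topological order, then $N$ is triangular in that order and (3) is the product formula. Shift and scale interventions in an additive system make $N$ diagonal, even under feedback. Interactions arise when mechanisms change inside a loop.

### 3.2. Regular Systems

For $z\in\mathbb R^m$ and $Z=\operatorname{diag}(z)$, define the *shift*

$$N[z]=N(I+ZN)^{-1}.$$

Let $\mathcal Q$ consist of the polynomials

$$N_{ij}\qquad\text{and}\qquad N_{ij}N_{jk}N_{kl}N_{li}-N_{il}N_{lk}N_{kj}N_{ji},$$

where the indices in each expression are distinct.

**Definition 3.2.** A matrix $N$ is *regular* if every $q\in\mathcal Q$ with $q(N)=0$ also has $q(N[z])=0$ for all $z$ near $0$. A system is *regular* if $P_S\ll P_\emptyset$ for all $S$ and $N(x)$ is regular for $P_\emptyset$-almost every $x$.

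Like faithfulness, regularity permits structural zeros and excludes accidental ones. It can be arranged by design. For $\pi\in(0,1)^m$, the *$\pi$-leaky system* applies treatment $i$ independently with probability $\pi_i$ whenever it is not assigned. Placing the coin flips in the noise shows that this is again a system.

**Proposition 3.3 (Regularity is generic).**

*(a) For every system and almost every $\pi\in(0,1)^m$, the $\pi$-leaky system is regular.*

*(b) For every additive system and almost every $t\in(0,1)^m$, replacing each $f_i$, $i\le m$, by $(1-t_i)f_i+t_i\tilde f_i$ gives a regular additive system.*

*(c) Suppose an additive system has $\tilde f_i=\alpha_if_i$ with $|\alpha_i|\le1$. For almost every $\gamma\in(0,1)^d$, multiplying $f_i$ and $\tilde f_i$ by $\gamma_i$ gives a regular additive system.*

None of these operations adds an edge to the union of the baseline and treated graphs. Part (c) includes the sign reversals that SCOUT uses as noisy function interventions.

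### 3.3. The Prediction Algorithm

TRIO performs Gaussian elimination on a matrix of which it knows only the small minors.

**Algorithm 1 (TRIO).** The input is $\{r_T(x):T\subseteq S,\ |T|\le3\}$.

1. Compute the table of minors $a_T=\det N_T$, $|T|\le 3$, by (4).
2. Partition $S$ into classes, joining $i$ and $j$ when $r_{ij}\ne r_ir_j$.
3. For each class $C$, draw $|C|+1$ independent uniform values $t\in(0,1)$. For each $t$, start from the original table on $C$ and remove the indices $l\in C$ one at a time:
   - Record the pivot $1+ta_l$.
   - For each remaining triple $T\not\ni l$, find any $4\times4$ matrix with the tabulated minors on $T\cup\{l\}$. Let $a_{T\cup l}$ be its determinant.
   - For each remaining $T\not\ni l$ with $|T|\le3$, replace $a_T$ by $(a_T+ta_{T\cup l})/(1+ta_l)$.
4. For each class, interpolate the product of the pivots as a polynomial in $t$ of degree at most $|C|$, and evaluate it at $t=1$. Return the product over classes.

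### 3.4. The Main Theorem

**Theorem 3.4.** *Consider a regular system.*

*(a) Any regular system with the same $P_T$ for all $|T|\le3$ has the same $P_S$ for all $S\subseteq[m]$.*

*(b) For $P_\emptyset$-almost every $x$, TRIO returns $r_S(x)$ with probability one. It uses $O(|S|^5)$ exact arithmetic operations, comparisons and square roots.*

*(c) Suppose all pairs interact, meaning that $r_{ij}\neq r_ir_j$ holds $P_\emptyset$-almost everywhere for all $i\ne j$. Take any sequence of systems, regular or not. If $P_T^{(n)}\to P_T$ in total variation for all $|T|\le3$, then $P_S^{(n)}\to P_S$ in total variation for all $S$.*

*Proof (Sketch).* Minors of order at most three determine the product of entries around each triangle, up to orientation. On four indices, only one pattern of wrong orientations can change the determinant. That pattern forces a polynomial in $\mathcal Q$ to vanish, and regularity then shows that the determinant is unchanged. Minors of order four in turn give the minors of order three after an elimination step. A generic step preserves regularity, so the argument repeats. Appendix B gives the full proof. ∎

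The laws of a leaky system are obtained from $(P_S)_S$ by the invertible linear map $\bigotimes_i\begin{pmatrix}1-\pi_i&\pi_i\\0&1\end{pmatrix}$. Hence, for *every* system and almost every background $\pi$, TRIO recovers all $P_S$ from experiments that assign at most three treatments on top of that background.

TRIO uses only likelihood ratios, which injective Borel maps preserve. It therefore applies unchanged when $X$ is observed through an unknown injective measurement map.

## 4. The Size and Number of Experiments

If experiments may have any size, no regularity is needed.

**Theorem 4.1.** *Fix any system and let $K=m^2-m+3$. For almost every $(\pi^1,\dots,\pi^K)$, any system with the same $P_{\pi^1},\dots,P_{\pi^K}$ has the same $P_S$ for all $S$.*

A matching lower bound does not follow from counting parameters at one point, because the matrices $N(x)$ are linked by differential constraints. We prove one by constructing indistinguishable systems.

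Call a smooth additive system *rich* if the map $x\mapsto N(x)\in\mathbb R^{m\times m}$ has a surjective derivative at some point. We fix the noise laws and use the topology of locally uniform convergence of the mechanisms and their first two derivatives.

**Theorem 4.2.** *Let $m\ge3$.*

*(a) If $d\ge m^2+2m$, rich systems are open and dense among smooth additive systems, and regular rich systems are dense.*

*(b) For every rich system and every list of at most $m^2-m+1$ experiments, there is a contractive system that agrees with it on the list but has a different $P_S$ for some $S$. The second system is regular if the first is. In particular, the laws $P_T$ with $|T|\le2$ do not suffice.*

*(c) For $d=m+2$, there are two contractive systems that agree on $P_S$ for every $S\neq[m]$ and disagree on $P_{[m]}$.*

Thus feedback raises the worst-case number of experiments from at most $m+1$ to either $m^2-m+2$ or $m^2-m+3$. The dimension condition is of a realistic size. The screen analyzed by Turkoglu et al. (2026) measures about 20,000 genes, and their 61 treatments give $m^2+2m=3843$.

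Our last result allows an inexact fit.

**Theorem 4.3.** *Fix any system. Let $S_1,\dots,S_K$ be independent draws from a distribution $\mu$ on subsets of $[m]$, and put $\kappa=\int(\mathbb E_{S\sim\mu}\,p_S(x)^2)^{1/2}dx$. For a universal constant $C$,*

$$\mathbb E\sup\Big[\mathbb E_{S\sim\mu}\mathrm{TV}(P_S,P'_S)-\frac1K\sum_{k=1}^K\mathrm{TV}(P_{S_k},P'_{S_k})\Big]\le C\kappa\sqrt{\frac{m^2\log(m+1)}{K}},$$

*where the supremum is over all systems, with laws $(P'_S)_S$.*

The constant $\kappa$ measures overlap between regimes. Cauchy–Schwarz gives $\kappa^2\le1+\mathbb E_\mu\chi^2(P_S\|P_\emptyset)$. It can grow exponentially with the size of the combinations.

## 5. Discussion and Conclusion

Under feedback, the product formula for combining interventions becomes a determinant. Treatments can then interact at every order, yet in a regular system all interactions are determined by those of order at most three.

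The results assume independent noise, no hidden variables and one target per treatment. They concern population distributions, and Theorem 3.4(c) gives consistency without a rate. The lower bound needs many untargeted variables and allows competitors that are dense and non-additive. It does not rule out smaller designs in narrower model classes or when $d$ is close to $m$. Natural next questions are treatments with several targets and a numerically stable version of TRIO.

# Appendix

Appendix A derives the equilibrium density. Appendix B proves the remaining results of Section 3, and Appendix C proves those of Section 4.

## A. Densities of Cyclic Systems Under Equilibrium

*Proof of Proposition 3.1.* Fix $S$ and suppress it from the notation. Put $H(x)=x-F(x,\epsilon)$. Let $\xi_1,\dots,\xi_d$ be independent of each other and of $\epsilon$, with a smooth compactly supported density $\phi$ and distribution function $\Phi$.

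By Assumption 2.2, $X_\delta=H^{-1}(\delta\xi)$ tends to $X$ almost surely as $\delta\downarrow0$. Given $\epsilon$, its density is

$$\det DH(x)\prod_i\delta^{-1}\phi(H_i(x)/\delta)=\det\big[\nabla_x\Phi(H_i(x)/\delta)\big]_{i=1}^d.$$

Row $i$ depends only on $\epsilon_i$ and is integrable by Assumption 2.1. Each term of the determinant takes one entry from each row, so its expectation factors. Assumption 2.1 also permits differentiation under the expectation. Hence $X_\delta$ has density $\det DG^\delta$, where

$$G_i^\delta(x)=\mathbb E\,\Phi(H_i(x)/\delta)=\int G_i(x-\delta se_i)\phi(s)\,ds.$$

The last equality uses the absence of self-loops.

Since $G_i$ is locally Lipschitz, the gradients $\nabla G_i^\delta$ are locally uniformly bounded and converge to $\nabla G_i$ in $L^1_{\rm loc}$. The determinants therefore converge in $L^1_{\rm loc}$. Testing against continuous compactly supported functions gives $p_S=\det DG^S$.

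Finally, $DG^S(DG)^{-1}$ has the rows of the identity outside $S$, and its principal block on $S$ is $I+N_S$. This gives (3). ∎

We record a consequence. Let

$$\mathcal V_0=\big\{(c\det(I+N_S))_{S\subseteq[m]}:\ c\in\mathbb R,\ N\in\mathbb R^{m\times m}\big\}.$$

Then every system satisfies

$$(p_S(x))_S\in\overline{\mathcal V_0}\quad\text{for Lebesgue-almost every }x. \tag{5}$$

If $DG(x)$ is invertible, this is (3). Otherwise, add $sI$ to both Jacobians and let $s\to0$.

## B. Theory

### B.1. Preliminaries

A matrix is *dense* if its off-diagonal entries are nonzero. We write $N\sim_kN'$ if corresponding principal minors of order at most $k$ agree.

Wherever the shifts are defined, direct multiplication gives

$$N[z][y]=N[z+y],\qquad \det(I+YN[z])=\frac{\det(I+(Y+Z)N)}{\det(I+ZN)}, \tag{6}$$

with $Y=\operatorname{diag}(y)$. For a shift in one coordinate,

$$N[te_l]_{ij}=N_{ij}-sN_{il}N_{lj},\qquad s=\frac{t}{1+tN_{ll}}. \tag{7}$$

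Comparing coefficients of $\prod_{i\in T}y_i$ in (6) gives, for $l\notin T$,

$$\det N[te_l]_T=\frac{\det N_T+t\det N_{T\cup l}}{1+tN_{ll}}. \tag{8}$$

**Lemma B.1.**

*(i) For every $N$ there is a nonzero polynomial $\Theta$ such that $N[z]$ is defined and regular whenever $\Theta(z)\ne0$. If $N$ is dense and regular, then $\Theta(0)\ne0$ and these matrices $N[z]$ are also dense.*

*(ii) If $N$ is regular, so are its principal submatrices, and so is $\Lambda N\Lambda'+\Delta$ for any diagonal $\Lambda,\Lambda',\Delta$.*

*(iii) If $N$ is regular, $i,l,j$ are distinct and $N_{il}N_{lj}\neq0$, then $N_{ij}\ne0$.*

*Proof.* (i) For $q\in\mathcal Q$, the function $\det(I+ZN)^4q(N[z])$ is a polynomial in $z$. Let $\Theta$ be $\det(I+ZN)$ times the product of those among them that are not identically zero. Suppose $\Theta(z)\ne0$ and $q(N[z])=0$. Then $q$ vanishes on every shift of $N$, and by (6) on every shift of $N[z]$. So $N[z]$ is regular. If $N$ is regular, no factor of $\Theta$ vanishes at $0$. If $N$ is dense, every off-diagonal entry contributes a factor.

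(ii) If $z$ is supported on $T$, then $N[z]_T=N_T[z_T]$. This proves the first claim. For the second, put $E=(I+Z\Delta)^{-1}$. For small $z$,

$$(\Lambda N)[z]=\Lambda\,N[\Lambda z],\quad (N\Lambda')[z]=N[\Lambda'z]\,\Lambda',\quad (N+\Delta)[z]=E\,N[Ez]\,E+\Delta E.$$

Each $q\in\mathcal Q$ ignores the diagonal. Under row or column scaling it is multiplied by a monomial in the scaling factors. So if $q$ vanishes on the transformed matrix, either that monomial or $q(N)$ vanishes. In both cases the identities show that $q$ vanishes on all small shifts of the transformed matrix.

(iii) If $N_{ij}=0$, then (7) gives $N[te_l]_{ij}\ne0$ for small $t\ne0$, contradicting regularity. ∎

### B.2. Minors of Order Three Determine All Minors

**Lemma B.2.** *If $N$ is a dense regular $4\times4$ matrix and $N'\sim_3N$, then $\det N'=\det N$.*

*Proof.* Write $c_{ij}=N_{ij}N_{ji}$ and $\langle ijk\rangle=N_{ij}N_{jk}N_{ki}$. Define $\langle ijkl\rangle$ likewise, and use primes for $N'$.

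The two matrices share their diagonals, the numbers $c_{ij}\neq0$ and the sums $\langle ijk\rangle+\langle ikj\rangle$. In the Leibniz expansion, only the sum of the six 4-cycles can therefore differ.

They also share the products $\langle ijk\rangle\langle ikj\rangle=c_{ij}c_{jk}c_{ki}$. Hence each of the four triangles is *kept* (both oriented products are unchanged) or *reversed* (they are exchanged). It is both exactly when $\langle ijk\rangle=\langle ikj\rangle$. In either matrix, a 4-cycle splits along a chord:

$$\langle ijkl\rangle=\langle ijk\rangle\langle ikl\rangle/c_{ik}. \tag{9}$$

Any three triangles share a vertex, and every 4-cycle can be split along the chord through that vertex. So if three triangles are kept, all 4-cycles are unchanged. If three are reversed, each 4-cycle is exchanged with its reverse. The sum is unchanged in both cases.

Otherwise exactly two triangles are kept, two are reversed, and none is both. Relabel so that $123$ and $124$ are kept, while $134$ and $234$ are reversed. Splitting along the chord $12$ gives

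$$\langle1324\rangle'=\langle1324\rangle,\qquad\langle1423\rangle'=\langle1423\rangle. \tag{10}$$

Splitting along the chord $34$ gives $\langle1324\rangle'=\langle1423\rangle$. Thus $\langle1324\rangle=\langle1423\rangle$.

By regularity, this equality persists for $N[te_1]$ when $t$ is small. Apply (7) and cancel the common factor $(1-sN_{11})^2$. For all small $s$,

$$N_{13}(N_{32}-sN_{31}N_{12})(N_{24}-sN_{21}N_{14})N_{41}=N_{14}(N_{42}-sN_{41}N_{12})(N_{23}-sN_{21}N_{13})N_{31}.$$

Set

$$u=\frac{\langle123\rangle}{c_{13}},\quad v=\frac{\langle132\rangle}{c_{13}},\quad \bar u=\frac{\langle124\rangle}{c_{14}},\quad \bar v=\frac{\langle142\rangle}{c_{14}}.$$

Multiplying the preceding equality by $c_{12}/(c_{13}c_{14})$ gives

$$(v-sc_{12})(\bar u-sc_{12})=(\bar v-sc_{12})(u-sc_{12}).$$

So $\{v,\bar u\}=\{\bar v,u\}$ as multisets. The triangle $123$ is not reversed, so $u\ne v$. It follows that $\bar u=u$ and $\bar v=v$. By (9), the four cycles not covered by (10) have sum

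$$\langle1234\rangle+\langle1432\rangle+\langle1243\rangle+\langle1342\rangle=(u+v)\big(\langle134\rangle+\langle143\rangle\big).$$

The matrix $N'$ has the same $u,v,\bar u,\bar v$ and the same last factor. Its sum is therefore the same. ∎

**Proposition B.3.** *Let $N$ be regular and $N'\sim_3N$. If $N$ is dense, or if $N'$ is regular, then all corresponding principal minors of $N$ and $N'$ agree.*

*Proof.* Suppose first that $N$ is dense, of size $n$. By Lemma B.1(ii), it suffices to prove $\det(I+tN)=\det(I+tN')$ identically in $t$, since the same argument then applies to every principal submatrix.

Put $N^k=N[t(e_1+\dots+e_k)]$. By Lemma B.1(i), for all but finitely many $t$ the matrices $N^0,\dots,N^n$ are defined, dense and regular. Fix such a $t$. By (6),

$$\det(I+tN)=\prod_{k=1}^n\big(1+tN^{k-1}_{kk}\big), \tag{11}$$

and every factor is nonzero.

We show by induction that $N'^k$ is defined and has the same minors of order at most three as $N^k$ on the indices greater than $k$. This holds for $k=0$. Suppose it holds for $k-1$. Then the $k$-th pivots in (11) agree, so $N'^k$ is defined. Lemma B.2 shows that the minors of order four of $N^{k-1}$ and $N'^{k-1}$ agree on the indices at least $k$. Equation (8) with $l=k$ completes the step.

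All pivots therefore agree. The two polynomials coincide at infinitely many $t$, and so are equal.

Now suppose both matrices are regular. Write $i\approx j$ if $i=j$ or $N_{ij}N_{ji}\ne0$. By Lemma B.1(iii), this is an equivalence relation, and every cycle with a nonzero product lies in one class. Each principal minor thus factors over the classes. The classes are determined by minors of order at most two, so they are the same for $N'$, whose minors factor in the same way. On each class $N$ is dense and regular, and the first case applies. ∎

If $N=(A+D_0)^{-1}$, then $N[z]=(A+D_0+Z)^{-1}$. Lemma B.1 and Proposition B.3 therefore give the improvement over Aravind et al. (2026) stated in Section 1.1.

### B.3. Proof of Theorem 3.4

(a) At $P_\emptyset$-almost every $x$, the matrices of the two systems are regular, and (4) gives $N(x)\sim_3N'(x)$. By Proposition B.3 and (3), $p_S=p'_S$ almost everywhere on $\{p_\emptyset>0\}$. Both densities vanish almost everywhere outside this set.

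(b) Steps 2–4 carry out the proof of Proposition B.3. With probability one, the sampled values of $t$ are distinct and avoid the finite exceptional set.

It remains to find each $4\times4$ matrix in constant time. After a diagonal similarity, we may take $N_{1j}=1$ and $N_{j1}=c_{1j}$ for $j>1$. For $1<i<j$, the numbers $N_{ij}c_{1j}$ and $N_{ji}c_{1i}$ are the two oriented products of the triangle $1ij$. They are the roots of a monic quadratic whose coefficients are polynomials in the tabulated minors. This leaves at most eight candidates, one of which is the normalized true matrix. We test them against the remaining triple. By Lemma B.2, any candidate that passes has the correct determinant.

Removing one index costs $O(|C|^3)$ operations. There are $|C|$ removals for each of $|C|+1$ values of $t$, which gives the bound.

(c) It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may thus assume $p_T^{(n)}\to p_T$ almost everywhere for $|T|\le3$.

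At $P_\emptyset$-almost every $x$, the matrix $N(x)$ is dense and regular. For large $n$, the matrix $N^{(n)}(x)$ is then defined and dense. Normalize its first row as in (b). Its diagonal converges, and the other entries of its first column converge to nonzero limits. The remaining entries are bounded, since the quadratics in (b) have convergent coefficients.

Every limit point $N'$ satisfies $N'\sim_3N(x)$, so by Proposition B.3 it has the same principal minors as $N(x)$. Hence $p_S^{(n)}(x)\to p_S(x)$. Since $P_S\ll P_\emptyset$, dominated convergence gives

$$\mathrm{TV}(P_S,P_S^{(n)})=\int(p_S-p_S^{(n)})_+\,dx\to0.\qquad∎$$

### B.4. Proof of Proposition 3.3

The set of regular matrices is semialgebraic, hence Borel. By Fubini's theorem, it suffices to prove regularity for almost every parameter value at each fixed relevant $x$.

(a) The laws $P_\pi$ with $\pi\in(0,1)^m$ are mutually equivalent and dominate every $P_S$. The leaky baseline has $G_i^\pi=G_i+\pi_i(\tilde G_i-G_i)$. Let $\pi^0=(\frac12,\dots,\frac12)$ and take $x$ with $p_{\pi^0}(x)>0$. Let $L$ be the top-left block of $(D\tilde G-DG)(DG^{\pi^0})^{-1}$. Substitution shows that the matrix of the $\pi$-leaky system is

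$$\operatorname{diag}(1-\pi)\,L[\pi-\pi^0].$$

Lemma B.1(i) and (ii) apply.

(b) In an additive system, $DG=R(I-Df)$ and $D\tilde G=\tilde R(I-D\tilde f)$, where $R$ and $\tilde R$ are positive diagonal matrices of noise densities. Put $B=(Df-D\tilde f)(I-Df)^{-1}$. Then $N$ is the top-left block of $\tilde R(I+B)R^{-1}-I$. By Lemma B.1(ii), $N$ is regular whenever $B_{[m]}$ is.

The stated replacement turns $B_{[m]}$ into $\operatorname{diag}(1-t)\,B_{[m]}[t]$, which is regular for almost every $t$. Each new regime mechanism is a convex combination of the original maps $f^S$, so contractivity is preserved.

(c) Contractivity is preserved because the components of $f$ are multiplied by numbers of modulus at most one. With $J=Df$, the rescaled system has

$$B_{[m]}=\operatorname{diag}\big((1-\alpha_i)\gamma_i\big)_{i\le m}\,\big(J[-\gamma]\big)_{[m]}.$$

Lemma B.1 applies again. ∎

## C. Bounds on Experiments

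### C.1. Proof of Theorem 4.1

Let $\mathcal V\subseteq\mathbb C^{2^m}$ be the Zariski closure of $\mathcal V_0$. A generic $N$ is diagonally similar to a matrix with $N_{1j}=1$ for $j>1$. Counting the remaining entries and $c$ gives $\dim\mathcal V\le m^2-m+2=K-1$.

Let $\ell_\pi$ be the linear functional with the weights in (2). For $w\ne0$, the polynomial $\pi\mapsto\ell_\pi(w)$ is nonzero, because its values at the vertices are the coordinates of $w$.

Fix $v\in\mathcal V$ and define the locally closed sets

$$Y_k=\{w\in\mathcal V\setminus\{v\}:\ \ell_{\pi^j}(w-v)=0\text{ for }j\le k\}.$$

If $Y_k$ is nonempty, choose a point $w$ in each of its finitely many irreducible components. For almost every $\pi^{k+1}$, we have $\ell_{\pi^{k+1}}(w-v)\ne0$ at all these points, so $\dim Y_{k+1}<\dim Y_k$. Thus $Y_K$ is empty for almost every design.

The condition $Y_K\ne\emptyset$ is semialgebraic in $v$ and the design, so Fubini's theorem applies. For almost every design, $Y_K$ is empty at $v=(p_S(x))_S$ for almost every $x$. By (5), the density vector of any competing system also lies in $\mathcal V$ almost everywhere. If the competitor matches the experiments, that vector must equal $v$ almost everywhere. ∎

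### C.2. Proof of Theorem 4.2

Measure-preserving maps are a standard source of non-identifiability in nonlinear ICA (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022). We construct one that preserves the given experiments, changes another, and keeps the system contractive.

**Lemma C.1.** *Take a smooth additive system, experiments $\pi^1,\dots,\pi^K$ and a set $S$. Put $\rho_k=p_{\pi^k}/p_{\pi^1}$ and $\sigma_S=p_S/p_{\pi^1}$. Suppose that on a nonempty open set the gradients $\nabla\rho_k$ span a space of constant dimension at most $d-2$ that does not contain $\nabla\sigma_S$. Then some contractive system has the same $P_{\pi^k}$ for all $k$ and a different $P_S$. It is regular if the original system is.*

*Proof.* By the constant rank theorem, there is a coordinate box with coordinates $y$ in which $y_1=\sigma_S$ and every $\rho_k$ depends only on $y_3,\dots,y_d$. Let $w>0$ be the density of $P_{\pi^1}$ in these coordinates. Choose a nonzero smooth function $\chi$ with compact support in the box, and define the vector field

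$$V=\frac1w\Big(\frac{\partial\chi}{\partial y_2}\frac{\partial}{\partial y_1}-\frac{\partial\chi}{\partial y_1}\frac{\partial}{\partial y_2}\Big).$$

Extend $V$ by zero and let $h_t$ be its flow. Since $\operatorname{div}_y(wV)=0$, the flow preserves $P_{\pi^1}$. It also preserves each $\rho_k$, and hence each $P_{\pi^k}$. On the other hand, $V\sigma_S=w^{-1}\partial\chi/\partial y_2$ is not identically zero. So $\sigma_S\circ h_t\neq\sigma_S$ for small $t\ne0$, and $h_t$ does not preserve $P_S$.

We now build the second system. Let $g_i(x)=x_i-f_i(x_{-i})$ and $g_i'=g_i\circ h_t$. These agree outside a compact set, and $\nabla g_i'\to\nabla g_i$ uniformly as $t\to0$. For small $t$ we have $\partial_ig_i'\ge\frac12$. The equation $g_i'(x)=\epsilon_i$ then has a unique smooth solution $x_i=F_i'(x_{-i},\epsilon_i)$. Define $\tilde F_i'$ from $\tilde f_i$ in the same way, and keep the noise laws.

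The gradient of $F'_i$ in $x_{-i}$ is $-\nabla_{-i}g'_i/\partial_ig'_i$, evaluated at $(F'_i,x_{-i})$. Since $\nabla g_i$ does not depend on $x_i$, this converges to $\nabla f_i(x_{-i})$ uniformly in $(x_{-i},\epsilon_i)$. The same holds for the treated mechanisms. The new model is therefore contractive for small $t$.

Its functions $G_i'$ and $\tilde G_i'$ are $G_i\circ h_t$ and $\tilde G_i\circ h_t$, so Assumption 2.1 holds. The chain rule gives $N'=N\circ h_t$, so regularity is preserved. In every regime the new solution is $h_t^{-1}(X)$, which gives the claims about the laws. ∎

*Proof of (a).* Richness is open, because $DN(x)$ depends continuously on the mechanisms and their first two derivatives at $x$.

For density, fix $x_0$. Node $d$ is untargeted. After adding a small linear function to $f_d$, we may assume $\partial_if_d(x_0)\ne0$ for all $i\le m$. Put $w_j=DG(x_0)^{-1}e_j$ for $j\le m$. The covector $\nabla G_d(x_0)$ annihilates every $w_j$ but no $e_i$ with $i\le m$. Hence $e_i,w_1,\dots,w_m$ are linearly independent for each such $i$.

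Since $d\ge m^2+2m$, we can choose $m^2$ vectors $v_{ab}$ that are independent modulo the span of $e_1,\dots,e_m,w_1,\dots,w_m$. Put $\beta_i=\partial_i\tilde G_i(x_0)>0$. For each $i\le m$ there is a symmetric bilinear form $Q_i$ with

$$Q_i(e_i,\cdot)=0,\qquad Q_i(v_{ab},w_j)=-\delta_{ai}\delta_{bj}/\beta_i.$$

Let $\psi_i(x_{-i})$ be a smooth compactly supported function of $x_{-i}$ whose value and gradient vanish at $x_0$ and whose Hessian there is $Q_i$.

Replacing $\tilde f_i$ by $\tilde f_i+s\psi_i$ leaves $\nabla\tilde G_i(x_0)$ unchanged and adds $-s\beta_iQ_i$ to its Hessian. It therefore adds $sI$ to the $m^2\times m^2$ matrix $(\partial_{v_{ab}}N_{ij}(x_0))$. This matrix is invertible for all but finitely many $s$, and small $s$ preserves contractivity. So rich systems are dense. Openness and Proposition 3.3(b), with small $t$, show that regular rich systems are dense too.

*Proof of (b).* Consider the $m^2-m+1$ functions

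$$N_{ii},\qquad c_{ij}\ \ (i<j),\qquad\langle1ij\rangle\ \ (1<i<j). \tag{12}$$

Together with $N_{12},\dots,N_{1m}$, they form coordinates on the set of dense matrices.

A submersion is an open map. By richness, there is thus a nonempty open set of $x$ on which $N$ is a submersion, $N(x)$ is dense, and $\langle1ij\rangle\ne\langle1ji\rangle$ for all $1<i<j$. On this set the functions (12) have independent gradients in $x$.

Locally they are smooth functions of the principal minors, since each $\langle1ij\rangle$ is a simple root of its quadratic. By (4) and $r_S=\sigma_S/\sigma_\emptyset$, they are smooth functions of $(\sigma_S)_S$. The gradients $\nabla\sigma_S$ therefore span at least $m^2-m+1$ dimensions.

Since $\rho_1=1$, the gradients $\nabla\rho_k$ span at most $K-1\le m^2-m$ dimensions. This is at most $d-2$, because richness forces $d\ge m^2$. Restrict to the open subset where their rank is maximal. Some $\nabla\sigma_S$ lies outside their span at a point of this subset, and hence nearby. Lemma C.1 applies.

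Finally, there are $1+m+\binom m2$ sets of size at most two, and this is at most $m^2-m+1$ when $m\ge3$.

*Proof of (c).* Take $f=0$ and standard Gaussian noise throughout. Put $y=x_m+x_{m+1}$ and

$$\tilde f_1=\tfrac14\sin y,\qquad\tilde f_i=\tfrac12x_{i-1}\quad(2\le i\le m).$$

Every regime is $\frac34$-Lipschitz. Every regime $S\ne[m]$ is acyclic, so $r_S=\prod_{i\in S}r_i$, where $\log r_i=x_i\tilde f_i-\tilde f_i^2/2$. The full regime closes one loop, and

$$r_{[m]}=\big(1-2^{-m-1}\cos y\big)\prod_{i\le m}r_i.$$

On the open set where all $\tilde f_i$ with $i\le m$ are nonzero, the map $(y,x_1,\dots,x_m)\mapsto(y,\log r_1,\dots,\log r_m)$ has a nonsingular triangular Jacobian. There the gradients of the $r_S$ with $S\ne[m]$ span exactly $m=d-2$ dimensions. This span does not contain $\nabla r_{[m]}$, because $\sin y\ne0$. Apply Lemma C.1 to the experiments $S\neq[m]$, with $\pi^1=0$. ∎

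### C.3. Proof of Theorem 4.3

We use two standard facts.

1. For $n\ge k$, any $n$ polynomials of degree at most $\nu$ in $k$ real variables realize at most $(8e\nu n/k)^k$ sign patterns. This is Warren's bound, in the form given by Goldberg & Jerrum (1995).
2. Consider a class of functions on a finite set, with envelope $U$ and subgraph VC dimension at most $V\ge1$. The expected uniform deviation between its means and its averages over $K$ independent draws is at most $C\|U\|_{L^2(\mu)}\sqrt{V/K}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Fix $x$. For $v\in\mathcal V_0$, define

$$u_{x,v}(S)=\min\{p_S(x),\,(p_S(x)-v_S)_+\}.$$

This class has envelope $S\mapsto p_S(x)$. For fixed $(S,t)$, the condition $t<u_{x,v}(S)$ is either constant in $v$ or a single polynomial inequality of degree at most $m+1$ in the $m^2+1$ parameters $(c,N)$. By the first fact, the subgraph VC dimension is $O(m^2\log(m+1))$. By the second,

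$$\mathbb E\sup_{v\in\mathcal V_0}\Big|\mathbb E_\mu u_{x,v}-\frac1K\sum_ku_{x,v}(S_k)\Big|\le C\big(\mathbb E_\mu p_S(x)^2\big)^{1/2}\sqrt{\frac{m^2\log(m+1)}K}.$$

By continuity in $v$, the supremum is unchanged if taken over $\overline{\mathcal V_0}$ or over a countable dense subset. In particular, it is measurable in $x$.

For any competing system, (5) gives $v(x)=(p'_S(x))_S\in\overline{\mathcal V_0}$ almost everywhere, and $\mathrm{TV}(P_S,P'_S)=\int u_{x,v(x)}(S)\,dx$. The supremum over systems is therefore at most the integral of the pointwise supremum. Integrating the last display over $x$ proves the theorem. ∎
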